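# The Flattest Minima of Linear Diagonal Networks Need $d^{4/5}$ Samples When the Feature Means Are Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nacson et al. (2022) showed that on non-centered Gaussian data, the minima of a depth-two diagonal linear network that remain stable at the largest step size learn a $k$-sparse target from $k\,\mathrm{polylog}(d)$ samples. Their features all have the same mean. We show that the guarantee fails for typical mean vectors. We study noiseless targets with $k=o(d)$ equal non-zero entries. With a Gaussian mean vector and $k\to\infty$, exact recovery has a sharp threshold at $N_*\approx1.227\,d^{4/5}k^{1/5}$ samples. We compute the error curve below it, which rises to five times the error of the best constant predictor. The lower bound $N_*$ for exact recovery holds whenever the features are i.i.d. Gaussian vectors of mean zero, with any non-singular covariance across samples. At depth $D$, the random-mean exponent $4/5$ becomes $2D/(2D+1)$ and the factor five becomes $(2D+1)/(D-1)$. On all of these problems, $\ell_1$ minimization needs only $O(k\log d)$ samples.

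## 1. Introduction

Gradient descent (GD) with a large step size cannot settle at a sharp minimum. Nacson et al. (2022) turned this fact into a learning guarantee. In a diagonal linear network, the top Hessian eigenvalue dominates an $\ell_1$ norm of the predictor, in which each coordinate is weighted by the squared mean of its feature. When the features share one non-zero mean, this is essentially the ordinary $\ell_1$ norm. The flattest solution then has relative error $\tilde O(k/N)$ on a $k$-sparse problem with $N$ samples.

This suggests that large step sizes induce sparsity whenever the data is non-centered. In this paper we ask how far the result extends beyond equal means.

The obstacle is the small weights. Suppose the $d$ means are independent standard Gaussians. About $N$ of them have magnitude at most $N/d$. These features can fit the labels with coefficients of $\ell_1$ norm about $\sqrt N$, and hence of weighted norm about $(N/d)^2\sqrt N$. The sparse target has weighted norm about $\sqrt k$. Memorizing the labels is therefore cheaper than learning them until $N\approx d^{4/5}k^{1/5}$.

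We first show that this obstacle is not specific to means. It prevents exact recovery for every linearly independent set of inputs passed through a random Gaussian layer (Section 4). We then show that Gaussian data with a random mean attains this lower bound, including its constant, and we find its error curve (Section 5). Finally, we extend the random-mean analysis to every depth (Section 6). There we also show that, below the threshold, there is an unbounded range of step sizes at which GD can still fit the data, but from almost every initialization can do so only with trivial test error.

## 2. Preliminaries: Setup and Flattest Solutions

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. All limits are taken as $d,N\to\infty$ with $N=o(d)$ and $k=o(d)$. The depth $D\ge2$ and the input noise level $\sigma>0$ are fixed, and hidden constants depend only on them. "With high probability" (w.h.p.) means with probability tending to one. We use $O_P,o_P,\Omega_P,\Theta_P$ for orders in probability.

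The target $\beta^\star\in\mathbb R^d$ equals $1/\sqrt k$ on a fixed set $S$ of size $k$, and zero elsewhere, as in the experiments of Nacson et al. (2022). The labels are $y_n=\langle\beta^\star,x_n\rangle$. The network has parameters $\theta=(u_+,u_-)$, predictor $\beta=u_+^D-u_-^D$, and loss
$$\mathcal L(\theta)=\frac1{2N}\sum_{n=1}^N(\langle\beta,x_n\rangle-y_n)^2=\frac12\|A(\beta-\beta^\star)\|^2 .$$
The columns of $A\in\mathbb R^{N\times d}$ are the *features* $a_i=(x_{1,i},\dots,x_{N,i})/\sqrt N$. A *solution* is a point of zero loss, and its predictor is an *interpolator*.

A solution can be Lyapunov stable for GD with step size $\eta$ only if $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$. At a solution, the Hessian has the same non-zero eigenvalues as $D^2\sum_i(u_{+,i}^{2D-2}+u_{-,i}^{2D-2})a_ia_i^\top$. We can minimize each coefficient separately, given $\beta_i$. The least sharpness of a solution with predictor $\beta$ is thus $C_D\Lambda(\beta)$, where
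$$\Lambda(\beta)=\lambda_{\max}(K(\beta)),\qquad K(\beta)=\sum_{i=1}^d|\beta_i|^pa_ia_i^\top,\qquad p=2-\frac2D. \tag{1}$$
Here $C_D=D^2$ for even $D$, and $C_D=2^{1-p}D^2$ for odd $D$.

**Definition 2.1.** A *flattest predictor* $\hat\beta$ minimizes $\Lambda$ among interpolators. The *largest stable step size* is $\eta_{\max}=2/(C_D\Lambda(\hat\beta))$.

Our theorems hold simultaneously for all minimizers $\hat\beta$.

## 3. Background: Equal Means and Generic Features

**Equal means.** For $D=2$ and i.i.d. $\mathcal N(\mu,\sigma^2)$ entries with $\mu=\Theta(\sigma)$, Theorem 5.2 of Nacson et al. (2022) bounds the relative test loss of $\hat\beta$ by $O(k\,\mathrm{polylog}(dN)/N)$. In that model the mean vector points exactly along $(1,\dots,1)$. We consider designs with no preferred direction.

**Definition 3.1.** A design is *generic* if $a_1,\dots,a_d$ are i.i.d. $\mathcal N(0,\Sigma)$ for some positive definite $\Sigma\in\mathbb R^{N\times N}$.

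The matrix $\Sigma$ may vary arbitrarily with $d$. There are three basic examples.

- **Random mean.** Draw $\mu\sim\mathcal N(0,I_d)$ once, and then draw $x_n\sim\mathcal N(\mu,\sigma^2I_d)$ independently. Given $\mu$, every feature is non-centered, and the average squared mean tends to $1$. Here $\Sigma=(\mathbf 1\mathbf 1^\top+\sigma^2I)/N$.
- **Random clusters.** Draw $r$ such means independently, and take $N/r$ samples around each.
- **Random layer.** Take any linearly independent inputs $z_1,\dots,z_N$, for instance the activations of a ReLU layer, and set $x_n=Vz_n$ for a standard Gaussian matrix $V$.

**The rich regime.** Sparse regression is easy in every generic design, by the following standard fact.

**Lemma 3.2.** *In a generic design, w.h.p. every $h\in\ker A$ satisfies $\|h\|\le4\sqrt{\log(d)/N}\,\|h\|_1$. Hence, if $N>64k\log d$, then w.h.p. $\beta^\star$ is the unique interpolator of least $\ell_1$ norm.*

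When gradient flow from $u_\pm=\alpha\mathbf 1$ converges to a solution, its predictor approaches this interpolator as $\alpha\to0$ (Woodworth et al., 2020). The failures below therefore come from the stability constraint.

## 4. Generic Features Rule Out Exact Recovery Below $d^{4/5}k^{1/5}$ Samples

Define
$$N_*=120^{1/5}\left(\frac{\Gamma(3/4)}{\pi}\right)^{4/5}d^{4/5}k^{1/5}\approx1.227\,d^{4/5}k^{1/5}. \tag{2}$$

**Theorem 4.1.** *Let $D=2$, and consider any sequence of generic designs.*

*(a) If $k\to\infty$ and $k\le N\le(1-\epsilon)N_*$ for a fixed $\epsilon>0$, then w.h.p. $\beta^\star$ is not a flattest predictor.*

*(b) If $k=o(N)$ and $N=o(N_*)$, then*
$$\|\hat\beta-\beta^\star\|^2=\Omega_P\left(\frac1{kN\log N}\right).$$

Section 5 shows that the constant in (a) is optimal. For polylogarithmic $k$, part (b) says that in this range no generic design improves on a $1/N$ rate for the parameter error, apart from logarithms. Some generic designs attain that rate.

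**Proposition 4.2.** *Let $D=2$. With $r$ random clusters, where $32\log d\le r=O(\log d)$, we have $\|\hat\beta-\beta^\star\|^2=O_P(k\log^3(d)/N)$.*

For such data, a guarantee of the type proved by Nacson et al. (2022) still holds, but it cannot be upgraded to exact recovery. With a single cluster, the guarantee itself is lost.

## 5. When Does the Largest Step Size Generalize on Non-Centered Data?

**Theorem 5.1.** *Let $D=2$ and consider the random-mean design. Suppose $k\to\infty$ and $N/N_*\to\tau\in(0,\infty)$.*

*(a) If $\tau>1$, then w.h.p. $\beta^\star$ is the unique flattest predictor.*

*(b) If $\tau<1$, let $Z\sim\mathcal N(0,1)$, and let $c>0$ be the unique solution of $\mathbb E[\min(c,Z^2)^2]=3\tau^5$. Then, in probability,*
$$\|\hat\beta-\beta^\star\|^2\to5\,\mathbb E\left[\min(1,Z^2/c)^2\right]. \tag{3}$$

The limit in (3) decreases from $5$ to $0$ as $\tau$ increases from $0$ to $1$. Neither the curve nor the threshold depends on $\sigma$. Multiplying all the means by a large constant therefore does not help.

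**Connection to the test loss.** Put $h=\beta-\beta^\star$. The mean squared test error is $\sigma^2\|h\|^2+\langle\mu,h\rangle^2$, and the best constant predictor has error $\sigma^2$. So $\|h\|^2$ is a lower bound on their ratio.

For an interpolator computed from the sample, this bound is asymptotically exact. Given the sample, $\mu$ is Gaussian, with covariance at most $\sigma^2I/N$ and with mean proportional to the empirical mean. The empirical mean is orthogonal to $h$, so $\langle\mu,h\rangle^2=O_P(\|h\|^2/N)$.

## 6. The Effect of Depth on the Sample Complexity

For a general depth, set
$$N_D=d^{\frac{2D}{2D+1}}k^{\frac1{2D+1}},\qquad\rho=\frac{2D+1}{D-1}.$$
The next theorem also allows bounded $k$.

**Theorem 6.1.** *Let $D\ge2$ and consider the random-mean design.*

*(a) If $N=o(N_D)$, then $\Lambda(\hat\beta)=o_P(\Lambda(\beta^\star))$ and $\|\hat\beta-\beta^\star\|^2\ge1-o_P(1)$.*

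*(b) If $N=o(N_D)$, $k=o(N)$ and $d^2\log d=o(N^3)$, then $\|\hat\beta-\beta^\star\|^2\to\rho$ in probability.*

*(c) If $k=o(N)$, then $\|\hat\beta-\beta^\star\|^2=O_P\big((N_D/N)^\rho\big)$.*

The sample complexity is thus of order $N_D$, with no logarithmic factors. Over a polynomial range of smaller sample sizes, the error stays at $5$, $7/2$ and $3$ times the trivial error for $D=2,3,4$.

The failure is not confined to the largest step size. Let $\eta_\star=2/(C_D\Lambda(\beta^\star))$ be the largest step size at which the target meets the stability condition.

**Corollary 6.2.** *In the setting of Theorem 6.1(a), $\eta_\star=\Theta_P(k^{-1/D})$ and $\eta_{\max}/\eta_\star\to\infty$ in probability.*

*Let $M\to\infty$. For every schedule of positive step sizes that eventually equals a constant $\eta\ge Mk^{-1/D}$, and for Lebesgue-almost every initialization, if GD converges to a solution, then its predictor satisfies*
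$$\|\beta-\beta^\star\|^2\ge1-O_P(M^{-1/5}).$$
*The error term depends only on the data and $M$. Moreover, for each constant step size $\eta<\eta_{\max}$, GD converges to a solution from a non-empty open set of initializations.*

This corollary allows any finite warmup. It does not use Assumptions 5.3 and 5.4 of Nacson et al. (2022).

**Connection to previous results.** Wu & Su (2023) showed that for isotropic data the top Hessian eigenvalue behaves like an $\ell_\infty$ norm, which is too weak to control capacity. Even et al. (2023), Matveev et al. (2025) and Sanyal et al. (2026) describe how large steps can push GD toward dense solutions. To our knowledge, these works give no sample complexity lower bound for non-centered data, which is the case where large steps were expected to help.

Ding et al. (2022) prove exact recovery when flatness is measured by a scaled Hessian trace, a quantity that GD stability does not directly constrain. Liang et al. (2025) construct stable ReLU networks that memorize with rarely active neurons. Features of small mean play a similar role here.

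## 7. Proof Outline

Nacson et al. (2022) bound $\Lambda$ from below by testing $K(\beta)$ on the vector $q_0=\mathbf 1/\sqrt N$. We allow any unit vector $q$ that is a function of the support features $A_S$. Put $\nu^2=q^\top\Sigma q$, let the rows of $Q$ be an orthonormal basis of $(\Sigma^{1/2}q)^\perp$, and define
$$m=A^\top q/\nu,\qquad G=Q\Sigma^{-1/2}A,\qquad W(\beta)=\sum_im_i^2|\beta_i|^p .$$
Stacking $m^\top$ on top of $G$ gives the standard Gaussian matrix $\Sigma^{-1/2}A$, multiplied on the left by an orthogonal matrix that depends only on $A_S$. Hence
$$\|\Sigma^{-1/2}Ah\|^2=\langle m,h\rangle^2+\|Gh\|^2,\qquad\Lambda(\beta)\ge q^\top K(\beta)q=\nu^2W(\beta). \tag{4}$$
Moreover, **given $A_S$, the blocks $m_{S^c}$ and $G_{S^c}$ are independent and standard Gaussian**. So whatever $\Sigma$ is, the weights outside the support are squared Gaussians, and many of them are tiny.

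Appendix A shows that fitting a residual of norm $t$ with these features costs $W\approx Pt^p$, where $P\asymp(N/d)^2N^{1/D}$. It also shows that any nearly cheapest fit has total squared error close to $\rho t^2$.

For exact recovery, we take $q$ to be the top eigenvector of $K(\beta^\star)$, which makes (4) exact to first order at $\beta^\star$. A unit move on $S$ then saves at least about $\sqrt{3k}$, and $P=\sqrt{3k}$ is exactly the equation $N=N_*$. For the error curves, we take $q=q_0$ and show that (4) is asymptotically tight at the optimum.

Our main tool is Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2015). It was applied to minimum-norm interpolation by Koehler et al. (2021), Wang et al. (2022), Donhauser et al. (2022) and Kur et al. (2026). A constant inflation of the error is called tempered overfitting by Mallinar et al. (2022), who found it for kernels with power-law spectra.

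## 8. Conclusion

Non-centered data is not enough for large step sizes to induce sparsity. For all mean vectors outside a set of vanishing Gaussian measure, the flattest depth-two solution needs order $d^{4/5}k^{1/5}$ samples. For growing $k$, no generic design recovers the target exactly with asymptotically fewer than $N_*$.

Some questions remain open. Theorem 4.1(b) and Proposition 4.2 differ in their dependence on $k$. For $N\lesssim d^{2/3}\log^{1/3}d$, we bound the error from below but do not identify its limit. Finally, we describe the solutions that GD can reach, and do not prove convergence from a prescribed initialization.

## A. The Cost of Fitting with Features Outside the Support

### A.1. Gaussian tools and proof of Lemma 3.2

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012). We use this without further comment. We also use the following comparison.

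**Lemma A.1.** *Let $H\in\mathbb R^{a\times b}$, $g\in\mathbb R^b$ and $g'\in\mathbb R^a$ be independent standard Gaussians. Let $\mathcal C=\{w:\langle g,w\rangle\ge\|g'\|\|w\|\}$. For compact $T\subset\mathbb R^b$,*
$$\Pr[T\cap\ker H\ne\emptyset]\le2\Pr[T\cap\mathcal C\ne\emptyset].$$
*If $T$ is also convex, then $\Pr[T\cap\ker H=\emptyset]\le2\Pr[T\cap\mathcal C=\emptyset]$.*

*Proof.* Put $\Phi=\min_T\|Hw\|$ and $\phi=\min_T(\|g'\|\|w\|-\langle g,w\rangle)_+$. The Gaussian min-max theorem (Thrampoulidis et al., 2015, Theorem 3), with the unit ball as the second set, gives $\Pr[\Phi<t]\le2\Pr[\phi\le t]$. For convex $T$ it also gives $\Pr[\Phi>t]\le2\Pr[\phi\ge t]$. Let $t\downarrow0$. □

*Proof of Lemma 3.2.* Apply Lemma A.1 to $H=\Sigma^{-1/2}A$ and the set of unit vectors with $\|h\|_1\le\frac14\sqrt{N/\log d}$. W.h.p. $\|g\|_\infty\le2\sqrt{\log d}$, and all these vectors satisfy $\langle g,h\rangle\le\sqrt N/2<\|g'\|$. This proves the first claim.

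If $N>64k\log d$, every non-zero $h\in\ker A$ then has $\|h_S\|_1\le\sqrt k\|h\|<\|h\|_1/2$. Hence $\|\beta^\star+h\|_1>\|\beta^\star\|_1$. □

### A.2. A scalar calculation

In the rest of Appendix A, $m\in\mathbb R^{d'}$ and $G\in\mathbb R^{(N-1)\times d'}$ are independent standard Gaussians, where $d'=d-k=(1-o(1))d$. They stand for the blocks outside the support. With $\mathrm B$ the beta function and $Z\sim\mathcal N(0,1)$, define
$$b_D=\sqrt{\tfrac2\pi}\,\mathrm B\!\left(\tfrac{3-p}2,\tfrac32\right)\mathbb E|Z|^{3-p/2},\qquad\ell=\frac N{b_Dd},\qquad P=\ell^2\left(\frac N\rho\right)^{1/D}.$$
Note that $1-p/2=1/D$, $\rho=(6-p)/p$ and $b_2=2^{3/4}\Gamma(3/4)/\pi$. Therefore
$$P\asymp k^{1/D}(N/N_D)^{2+1/D},\qquad\text{and for }D=2,\quad P=\sqrt{3k}\,(N/N_*)^{5/2}. \tag{5}$$

For scalars $g,v$, let $\psi(g,v)$ be the maximizer over $s\in\mathbb R$ of $gs-s^2/2-v^2|s|^p/p$.

**Lemma A.2.** *Let $g\in\mathbb R^{d'}$ be standard Gaussian and independent of $m$, and put $\psi_i=\psi(g_i,m_i/\ell)$. Then, in probability,*
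$$\frac{\langle g,\psi\rangle}N\to1,\qquad\frac{\|\psi\|^2}N\to1-\frac1\rho,\qquad\frac{W(\psi)}{\ell^2N}\to\frac1\rho .$$
*Also $\langle m,\psi\rangle=O_P(\ell\sqrt N)$.*

*Proof.* The function $\psi$ is odd in $g$ and satisfies $|\psi|\le|g|$. Optimality gives
$$g\psi=\psi^2+v^2|\psi|^p. \tag{6}$$
For $0<t<|g|$, we have $|\psi(g,v)|>t$ exactly when $v^2<(|g|-t)t^{1-p}$. Integrating over level sets, for $j=1,2$,
$$\int_{\mathbb R}|\psi(g,v)|^jdv=2j\int_0^{|g|}t^{j-1+\frac{1-p}2}(|g|-t)^{\frac12}dt=2j\,|g|^{j+1-\frac p2}\,\mathrm B\!\left(j+\tfrac{1-p}2,\tfrac32\right).$$
In particular,
$$\int\psi^2dv\Big/\int g\psi\,dv=\frac{2(3-p)}{6-p}=1-\frac1\rho .$$

The density of $m_i/\ell$ is $\ell e^{-\ell^2v^2/2}/\sqrt{2\pi}$, and $\ell\to0$. By dominated convergence, $\mathbb E[g_i\psi_i]\sim b_D\ell=N/d$ and $\mathbb E\psi_i^2\sim(1-1/\rho)N/d$.

Both summands have second moment at most $\mathbb E[|g_i|^3|\psi_i|]=O(\ell)$. So both sums have variance $O(N)$, which proves the first two limits. The third follows from (6).

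Finally, $m_i\psi_i$ has mean zero. By (6), $\mathbb E[m_i^2\psi_i^2]\le\ell^2\,\mathbb E[|g_i|^{3-p}|\psi_i|]=O(\ell^3)$. Summing over $i$ gives variance $O(\ell^2N)$. □

### A.3. Lower bound on the cost

Let $F(t)=1+\frac p2(t-1)$. For $t\ge0$ we have $F(t)\ge1/D$. By concavity, $F(t)\ge t^{p/2}$, with equality only at $t=1$.

**Lemma A.3.** *Let $k=o(N)$, and fix a subspace $E\subset\mathbb R^{N-1}$ of dimension at most $k$. For $h\neq0$, write $B=\|Gh\|^2/N$ and $R=B+\|h\|^2$. Uniformly over all such $h$ with $Gh\in E$,*
$$W(h)\ge(1-o_P(1))\,P\,(R/\rho)^{p/2}F(\rho B/R). \tag{7}$$
*In particular, $W(h)\ge(1-o_P(1))PB^{p/2}$.*

*Proof.* We may enlarge $E$ to dimension $k$. By rotation invariance, we may then take it to be the range of an independent standard Gaussian matrix $H\in\mathbb R^{(N-1)\times k}$. If $Gh=-Hb$, then $B=(1+o_P(1))\|b\|^2$ uniformly. So it suffices to prove (7) on $\ker[H\ \ G]$ with $B=\|b\|^2$. By homogeneity, take $R=N$. Then $P(R/\rho)^{p/2}=\ell^2N/\rho$.

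Fix $\epsilon>0$ and condition on $m$. Let $T$ be the compact set of pairs $(b,h)$ with $R=N$ and
$$W(h)\le\frac{\ell^2N}\rho\big(F(\rho B/R)-\epsilon\big).$$
In Lemma A.1, split the Gaussian vector as $(g_0,g)$, where $\|g_0\|=o_P(\sqrt N)$. Every point of $T\cap\mathcal C$ satisfies $\langle g,h\rangle\ge(1-o_P(1))N$.

By the definition of $\psi$ and Lemma A.2, every $h$ satisfies
$$\langle g,h\rangle-\frac{\|h\|^2}2-\frac{W(h)}{p\ell^2}\le N\left(1-\frac{1-1/\rho}2-\frac1{p\rho}+o_P(1)\right).$$
Substituting $\|h\|^2=N(1-B/R)$, we find that points of $T\cap\mathcal C$ satisfy
$$W(h)\ge\frac{\ell^2N}\rho\big(F(\rho B/R)-o_P(1)\big).$$
Thus $T\cap\mathcal C$ is empty w.h.p., and by Lemma A.1 so is $T\cap\ker[H\ \ G]$. Since $\epsilon$ is arbitrary and $F\ge1/D$, (7) follows. □

### A.4. Upper bounds on the cost

**Lemma A.4.** *Let $z\sim\mathcal N(0,I_{N-1})$ be independent of $(m,G)$, and let $\Delta=o(\ell\sqrt N)$ be deterministic. W.h.p. there is $h$ with $Gh=z$, $\langle m,h\rangle=\Delta$, and*
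$$W(h)\le(1+o_P(1))P,\qquad\|h\|_\infty\lesssim\sqrt{\log(d)/N},\qquad\|h\|_p^p\lesssim N^{1/D}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and a large constant $C$. Given $m$, let $T$ be the compact convex set of points $(1,h)$ with
$$\langle m,h\rangle=\Delta,\quad W(h)\le(1+\epsilon)P,\quad\|h\|\le C,\quad\|h\|_\infty\le C\sqrt{\log(d)/N}.$$
W.h.p. only $O(N)$ coordinates have $|m_i|\le\ell$. Using Hölder's inequality on these coordinates, points of $T$ satisfy $\|h\|_p^p\lesssim N^{1/D}\|h\|^p+W(h)/\ell^2\lesssim N^{1/D}$.

By Lemma A.1, applied to $[-z\ \ G]$, it remains to find w.h.p. a point of $T$ with
$$g_0+\langle g,h\rangle\ge\|g'\|\sqrt{1+\|h\|^2}. \tag{8}$$

Choose $\kappa>\sqrt\rho$ with $(\kappa/\sqrt\rho)^p<1+\epsilon$. The set $I=\{i:\ell\le|m_i|\le2\ell\}$ has size $\Theta(N)$ w.h.p. Put
$$h=\kappa(\psi+e)/\sqrt N,\qquad e_i=\delta\,\mathrm{sign}(m_i)\mathbf 1\{i\in I\},$$
where $\delta$ is chosen to make $\langle m,h\rangle=\Delta$. By Lemma A.2,
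$$|\delta|\lesssim\frac{|\Delta|\sqrt N+|\langle m,\psi\rangle|}{\ell N}=o_P(1).$$
Hence $\|e\|^2$, $\langle g,e\rangle$ and $W(e)/\ell^2$ are all $o_P(N)$. Since $W^{1/p}$ obeys the triangle inequality, Lemma A.2 gives, in probability,
$$\frac{W(h)}P\to\left(\frac\kappa{\sqrt\rho}\right)^p,\qquad\frac{\langle g,h\rangle}{\sqrt N}\to\kappa,\qquad\|h\|^2\to\kappa^2\left(1-\frac1\rho\right).$$
Also $\|\psi\|_\infty\le\|g\|_\infty\le2\sqrt{\log d}$ w.h.p., so $(1,h)\in T$. Finally, (8) holds w.h.p. because $\kappa^2>1+\kappa^2(1-1/\rho)$. □

The next construction loses constant factors, but it allows larger $\Delta$ and uses few features.

**Lemma A.5.** *Fix $z\in\mathbb R^{N-1}$, $\Delta\in\mathbb R$ and $s\in[4N/d',1]$, and put $\omega^2=(\|z\|^2+\Delta^2/s^2)/N$. W.h.p., uniformly in these choices, there is $h$ supported on a set $J$ of size $2N$, with $Gh=z$, $\langle m,h\rangle=\Delta$, and*
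$$W(h)\lesssim s^2N^{1/D}\omega^p,\qquad\|h\|_\infty\lesssim\omega\sqrt{\log(N)/N},\qquad\|m_J\|^2+\|G_J\|^2\lesssim N.$$

*Proof.* Keep each coordinate $i$ independently with probability $\exp(-(s^{-2}-1)m_i^2/2)$. Unconditionally, a coordinate is kept with probability $s$. Given that it is kept, $m_i\sim\mathcal N(0,s^2)$. W.h.p. at least $2N$ coordinates are kept, and we let $J$ be the first $2N$.

The matrix $H$ obtained by stacking $m_J^\top/s$ on $G_J$ is then an $N\times2N$ standard Gaussian matrix. Its singular values are $\Theta(\sqrt N)$ w.h.p., which gives the last bound.

Set $h_J=H^\dagger(\Delta/s,z)$, so that $\|h\|\lesssim\omega$. By rotation invariance, the direction of $h_J$ is uniform on the sphere, which gives the $\ell_\infty$ bound. By Hölder's inequality, $W(h)\le\|m_J\|_{2D}^2\|h\|^p\lesssim s^2N^{1/D}\omega^p$ w.h.p. □

## B. Proof of Theorem 4.1 and Proposition 4.2

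### B.1. The top eigenvector at the target

Let $D=2$. Rescaling the data does not change $\hat\beta$, so in B.1–B.3 we assume $\|\Sigma\|=1$. Write $K_\star=K(\beta^\star)=A_SA_S^\top/\sqrt k$ and $\Lambda_\star=\Lambda(\beta^\star)$. In (4), take $q$ to be the top eigenvector of $K_\star$. Then $\nu\le1$ and $\Lambda_\star=\nu^2\|m_S\|^2/\sqrt k$.

**Lemma B.1.** *The following hold.*

1. *$\|m_S\|^2$ is at least a $\chi^2_k$ variable.*
2. *The gap $\gamma$ between the two largest eigenvalues of $K_\star$ is at least $k^{-1/2}$ times a $\chi_1^2$ variable.*
3. *$\|m_S\|_4^2=O_P(\|m_S\|^2/\sqrt k)$. If $k\to\infty$, then $\|m_S\|_4^2=(1+o_P(1))\sqrt{3/k}\,\|m_S\|^2$ and $\sum_{i\in S}m_i^3=o_P(\|m_S\|_4^2\|m_S\|)$.*

*Proof.* In an eigenbasis of $\Sigma$, the rows of $A_S$ are independent, and the row of the top eigenvalue is $\xi\sim\mathcal N(0,I_k)$. Thus $A_S^\top A_S=\xi\xi^\top+H$, where $H\succeq0$ is independent of $\xi$. The first claim follows from $\|m_S\|^2=\|A_S\|^2/\nu^2\ge\|\xi\|^2$.

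Let $v$ be a unit top eigenvector of $H$. The largest eigenvalue of $A_SA_S^\top$ is at least $\|H\|+\langle\xi,v\rangle^2$. By interlacing, the next is at most $\|H\|$. This gives the second claim.

The vector $m_S/\|m_S\|$ is the top right singular vector of $A_S$. The law of $A_S$ is invariant under right rotations, so up to sign this vector is distributed as a normalized standard Gaussian. The third claim follows from the law of large numbers. □

### B.2. Proof of Theorem 4.1(a)

Let $w=(m_i^2)_{i\in S}$. Let $v\in\mathbb R^S$ be the unit vector along the projection of $w$ orthogonal to $m_S$. Lemma B.1 gives
$$\langle w,v\rangle=(1-o_P(1))\|m_S\|_4^2\ge(1-o_P(1))\sqrt{3k}.$$
By (4), the vector $z=G_Sv$ satisfies $\|z\|\le\|\Sigma^{-1/2}A_S\|\le(1+o_P(1))(\sqrt N+\sqrt k)$.

Condition on $A_S$. When $\Delta=0$, the bound on $W$ in Lemma A.4 transfers to any fixed $z$ by rotating and rescaling. So w.h.p. there is $h$ supported on $S^c$ with $Gh=z$, $\langle m,h\rangle=0$, and
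$$W(h)\le(1+o_P(1))\frac{P\|z\|}{\sqrt N}\le\big((1-\epsilon)^{5/2}+o_P(1)\big)\sqrt{3k}.$$
Here we used (5) and $P\sqrt{k/N}=O(\ell^2\sqrt k)=o(\sqrt k)$.

By (4), $\beta_t=\beta^\star-tv+th$ is an interpolator. For small $t\ge0$, the matrix $K(\beta_t)$ is affine in $t$, and its top eigenvalue at $t=0$ is simple. The right derivative of $\Lambda(\beta_t)$ at zero is therefore $\nu^2(W(h)-\langle w,v\rangle)$. This is negative w.h.p., so $\beta^\star$ is not a minimizer. □

### B.3. Proof of Theorem 4.1(b)

Put $\Delta=\langle m,\beta^\star\rangle$ and $z=G\beta^\star$. By (4), $\Delta^2+\|z\|^2\sim\chi_N^2$, which is at most $2N$ w.h.p. Condition on $A_S$, and apply Lemma A.5 with $s=\max(4N/d',|\Delta|/\sqrt{2N})$. Then $\omega\le2$. Since $\Delta^2\le\|m_S\|^2$, we obtain an interpolator $\beta^\circ$ supported on $S^c$ with
$$W(\beta^\circ)\lesssim\frac{N^{5/2}}{d^2}+\frac{\|m_S\|^2}{\sqrt N}=o_P\left(\frac{\|m_S\|^2}{\sqrt k}\right).$$
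The last step uses $N=o(N_*)$, $k=o(N)$ and $\|m_S\|^2=\Omega_P(k)$.

Write $K_\circ=K(\beta^\circ)$. By (4) and $\|\Sigma\|=1$, w.h.p.
$$q^\top K_\circ q\le\Lambda_\star/4,\qquad\|K_\circ\|\le\|\beta^\circ\|_\infty\|A_J\|^2\lesssim\sqrt{N\log N}.$$

Let $t=\min\big(1/2,\gamma/(4\|K_\circ\|)\big)$. The interpolator $(1-t)\beta^\star+t\beta^\circ$ has matrix $(1-t)K_\star+tK_\circ$. On a unit vector $\alpha q+v$ with $v\perp q$, the quadratic form of this matrix is at most
$$(1-t)(\Lambda_\star-\gamma\|v\|^2)+2t\,q^\top K_\circ q+2t\|K_\circ\|\|v\|^2\le(1-t/2)\Lambda_\star .$$
Hence $\Lambda(\hat\beta)\le(1-t/2)\Lambda_\star$.

On the other hand, (4), Cauchy–Schwarz and Lemma B.1 give
$$\Lambda(\hat\beta)\ge\nu^2\sum_{i\in S}m_i^2|\hat\beta_i|\ge\Lambda_\star-\nu^2\|m_S\|_4^2\|\hat\beta-\beta^\star\|=\Lambda_\star\big(1-O_P(1)\|\hat\beta-\beta^\star\|\big).$$
So $\|\hat\beta-\beta^\star\|=\Omega_P(t)=\Omega_P\big((kN\log N)^{-1/2}\big)$. □

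### B.4. Proof of Proposition 4.2

Here $\Sigma=\Pi/r+\sigma^2I/N$, where $\Pi$ projects onto the span of the $r$ cluster indicators. Since $\Pr[\chi_r^2\le r/2]\le e^{-r/16}\le d^{-2}$, w.h.p. $\|\Pi a_i\|^2\ge1/2$ for all $i$. Then, for every $\beta$,
$$\Lambda(\beta)\ge\frac{\operatorname{tr}(\Pi K(\beta))}r\ge\frac{\|\beta\|_1}{2r}.$$
Also $\Lambda(\hat\beta)\le\operatorname{tr}K(\beta^\star)=O_P(\sqrt k)$. Therefore $\|\hat\beta-\beta^\star\|_1=O_P(r\sqrt k)$, and Lemma 3.2 completes the proof. □

## C. Proof of Theorem 6.1

### C.1. Estimates for the random-mean design

Take $q=q_0=\mathbf 1/\sqrt N$. Then $\nu^2=1+\sigma^2/N$, and all entries of $m$ and $G$, including those on $S$, are independent standard Gaussians. In the orthonormal basis formed by $q_0$ and the rows of $Q$,
$$a_i=\big(\nu m_i,\ \sigma G_i/\sqrt N\big), \tag{9}$$
where $G_i$ is the $i$th column of $G$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence
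$$W(\beta)\le\Lambda(\beta)\le\nu^2W(\beta)+\frac{\sigma^2}N\Big\|\sum_i|\beta_i|^pG_iG_i^\top\Big\|. \tag{10}$$

By a union bound, w.h.p. $\|G_J\|^2\lesssim N+|J|\log d$ for all $J\subset[d]$. Integrating this over the level sets $J=\{i:|\beta_i|^p>t\}$ gives, w.h.p. for all $\beta$,
$$\Lambda(\beta)\le\nu^2W(\beta)+O\left(\|\beta\|_\infty^p+\frac{\log d}N\|\beta\|_p^p\right). \tag{11}$$
Since $W(\beta^\star)\le\Lambda(\beta^\star)\le\operatorname{tr}K(\beta^\star)$, we also have
$$\Lambda(\beta^\star)=\Theta_P(k^{1/D}). \tag{12}$$

Every interpolator satisfies $G_{S^c}\beta_{S^c}=G_S(\beta^\star-\beta)_S$. If $k=o(N)$, Lemma A.3 therefore applies to $h=\beta_{S^c}$ with $E=\operatorname{range}(G_S)$. Uniformly over interpolators, its parameters are
$$B=(1+o_P(1))\|(\beta-\beta^\star)_S\|^2,\qquad R=(1+o_P(1))\|\beta-\beta^\star\|^2. \tag{13}$$

**Lemma C.1.** *Let $\delta\to0$ be deterministic. Uniformly over $\beta$ with $\Lambda(\beta)\le\delta k^{1/D}$, we have $\|(\beta-\beta^\star)_S\|^2\ge1-O_P(\delta^{1/5})$.*

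*Proof.* Put $\epsilon=\delta^{1/5}$. By Markov's inequality, the fraction of $i\in S$ with $|m_i|\le\epsilon$ is $O_P(\epsilon)$. Each $i\in S$ with $|m_i|>\epsilon$ and $|\beta_i|>\epsilon/\sqrt k$ contributes at least $\epsilon^4k^{-p/2}$ to $W(\beta)\le\delta k^{1-p/2}$. So there are at most $\epsilon k$ such indices. Every remaining index in $S$ has $|\beta_i-\beta_i^\star|\ge(1-\epsilon)/\sqrt k$. □

### C.2. Proof of the three claims

Put $z=G\beta^\star$ and $\Delta=\langle m,\beta^\star\rangle$. These are independent standard Gaussians, and they are independent of the features outside $S$.

**(a)** Apply Lemma A.5 with $s=\max(4N/d',N^{-1/2})$, so that $\omega=O_P(1)$. The resulting $h$ is an interpolator. By (10) and (5),
$$\Lambda(\hat\beta)\le\Lambda(h)=O_P\left(P+N^{1/D-1}+(\log(N)/N)^{p/2}\right)=o_P(k^{1/D}).$$
Now use (12) and Lemma C.1.

**(b)** The assumption $d^2\log d=o(N^3)$ says that $\log d=o(\ell^2N)$. In particular, $\Delta=o_P(\ell\sqrt N)$. Conditionally on $\Delta$, Lemma A.4 gives an interpolator $h$. By (11),
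$$\Lambda(\hat\beta)\le\Lambda(h)\le(1+o_P(1))P+O(N^{1/D-1}\log d)=(1+o_P(1))P.$$

Apply Lemma A.3 to $\hat\beta_{S^c}$, and put $t=\rho B/R$. This gives
$$B^{p/2}\cdot\frac{F(t)}{t^{p/2}}\le1+o_P(1).$$
By Lemma C.1 and (13), $B\ge1-o_P(1)$. The continuous function $F(t)/t^{p/2}$ has its unique minimum, equal to $1$, at $t=1$, and it diverges at $0$ and $\infty$. Hence $B\to1$ and $t\to1$ in probability. So $R\to\rho$, and (13) gives the claim.

**(c)** By Lemma A.3 and $F\ge1/D$, w.h.p. $PR^{p/2}\lesssim W(\hat\beta)\le\Lambda(\beta^\star)$. By (5) and (12),
$$R=O_P\big((N_D/N)^{(2+1/D)\cdot2/p}\big).$$
The exponent equals $\rho$. □

## D. Proof of Theorem 5.1

Here $p=1$ and $\rho=5$. Since $N\asymp d^{4/5}k^{1/5}$ and $k=o(d)$, we have $k=o(N)$ and $\log d=o(\ell^2N)$. By (5), $P^2=(3\tau^5+o(1))k$.

### D.1. Above the threshold

In this subsection, take $q$ to be the top eigenvector of $K(\beta^\star)$, and define $m,G,\nu$ accordingly.

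In the basis of (9), the first row of $A_S$ has norm $(1+o_P(1))\sqrt k$, and the remaining block has norm $O_P(1)$. It follows that $\|A_S\|^2=(1+o_P(1))k$ and $|\langle q,q_0\rangle|\to1$ in probability. Hence $\nu^2=\langle q,q_0\rangle^2+\sigma^2/N\to1$ and $\|m_S\|^2=(1+o_P(1))k$. By Lemma B.1,
$$\|m_S\|_4^2=(1+o_P(1))\sqrt{3k}.$$

Let $h\in\ker A$. By (4), uniformly in $h$,
$$\|G_Sh_S\|^2=\|\Sigma^{-1/2}A_Sh_S\|^2-\langle m_S,h_S\rangle^2\ge(1-o_P(1))N\|h_S\|^2.$$
Conditionally on $A_S$, Lemma A.3 now gives $W(h_{S^c})\ge(1-o_P(1))P\|h_S\|$. Since the inequality in (4) is an equality at $\beta^\star$,
$$\frac{\Lambda(\beta^\star+h)-\Lambda(\beta^\star)}{\nu^2}\ge W(h_{S^c})-\|m_S\|_4^2\|h_S\|\ge\big(\tau^{5/2}-1-o_P(1)\big)\sqrt{3k}\,\|h_S\|.$$
W.h.p. the right side is positive whenever $h_S\ne0$. If $h_S=0$ and $h\ne0$, the middle expression is positive, because almost surely no $m_i$ vanishes. This proves (a). □

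### D.2. Below the threshold

Return to $q=q_0$. For $\delta\in\mathbb R^S$, define
$$f(\delta)=\sum_{i\in S}m_i^2\,|k^{-1/2}-\delta_i|+P\|\delta\|.$$
For $i\in S$, put $w_i=\min(c,m_i^2)$. Let $\delta^\circ=w/(c\sqrt k)$ and $f_0=\sum_iw_i/\sqrt k$. By the law of large numbers and the choice of $c$,
$$\|w\|=(1+o_P(1))P,\qquad\|\delta^\circ\|^2\to\mathbb E\left[\min(1,Z^2/c)^2\right]>0.$$

Since $m_i^2=w_i+(m_i^2-c)_+$, every $\delta$ satisfies
$$f(\delta)\ge f_0+\underbrace{P\|\delta\|-\langle w,\delta\rangle}_{T_1(\delta)}+\underbrace{\sum_{i\in S}(m_i^2-c)_+|k^{-1/2}-\delta_i|}_{T_2(\delta)}. \tag{14}$$
At $\delta^\circ$ this is an equality, with $T_1=o_P(\sqrt k)$ and $T_2=0$. So $f(\delta^\circ)=f_0+o_P(\sqrt k)$.

**Upper bound on the sharpness.** Given $m_S$, the vector $z=G_S\delta^\circ/\|\delta^\circ\|$ is standard Gaussian. Also $\Delta=\langle m_S,\delta^\circ\rangle/\|\delta^\circ\|=O_P(1)$, because the terms $m_iw_i$ are i.i.d. and centered. Take $h$ from Lemma A.4. Then $\beta^\star-\delta^\circ+\|\delta^\circ\|h$ is an interpolator, with $\ell_\infty$ norm $O(1)$ and $\ell_1$ norm $O(\sqrt N)$. By (11),
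$$\Lambda(\hat\beta)\le f_0+o_P(\sqrt k). \tag{15}$$

**Lower bound on the sharpness.** Let $\hat\delta=(\beta^\star-\hat\beta)_S$, and define $B,R$ for $\hat\beta$ as in (13). By Theorem 4.1(a), $R>0$ w.h.p. By Theorem 6.1(c), $R=O_P(1)$, so $\sqrt B=\|\hat\delta\|+o_P(1)$. For $p=1$,
$$\sqrt{R/5}\,F(5B/R)=\sqrt B+T_3,\qquad T_3=\frac{\big(\sqrt{R/5}-\sqrt B\big)^2}{2\sqrt{R/5}}.$$
Lemma A.3 and (10) give $\Lambda(\hat\beta)\ge f(\hat\delta)+PT_3-o_P(\sqrt k)$. Together with (14) and (15), this yields
$$T_1(\hat\delta)+T_2(\hat\delta)+PT_3\le o_P(\sqrt k).$$
By Cauchy–Schwarz, $T_1(\hat\delta)\ge-o_P(\sqrt k)$, and the other two terms are non-negative. So each term is $o_P(\sqrt k)$.

**Identifying the error.** Put $\alpha=\|\hat\delta\|/\|\delta^\circ\|$. The bound on $T_1$ gives
$$\|\hat\delta-\alpha\delta^\circ\|^2=2\|\hat\delta\|\left(\|\hat\delta\|-\frac{\langle w,\hat\delta\rangle}{\|w\|}\right)=o_P(1).$$
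By Cauchy–Schwarz, the bound on $T_2$ then gives
$$|1-\alpha|\,k^{-1/2}\sum_{i\in S}(m_i^2-c)_+=T_2(\alpha\delta^\circ)=o_P(\sqrt k).$$
The sum is $\Theta_P(k)$, so $\alpha\to1$. Finally, $T_3=o_P(1)$ and $R=O_P(1)$ give $R-5B\to0$. Therefore $R=5\|\delta^\circ\|^2+o_P(1)$, which is (3). □

## E. Proof of Corollary 6.2

The claims about $\eta_\star$ and $\eta_{\max}$ follow from (12) and Theorem 6.1(a). If a solution has $\lambda_{\max}\le2/\eta$ with $\eta\ge Mk^{-1/D}$, then $\Lambda(\beta)\le k^{1/D}/M$, and Lemma C.1 gives the error bound. Two statements about the dynamics remain. The first uses a standard argument (Lee et al., 2016; Ahn et al., 2022; Crăciun & Ghoshdastidar, 2024), which we include to cover every step size.

**GD almost never converges to a solution with $\lambda_{\max}>2/\eta$.** For any $\eta>0$, the Jacobian determinant $\det(I-\eta\nabla^2\mathcal L(\theta))$ of the GD map is a non-zero polynomial:

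- For $D\ge3$, it equals $1$ at $\theta=0$.
- For $D=2$, take $u_+=te_1$ and $u_-=0$. The Hessian is diagonal, with entries $6t^2\|a_1\|^2+O(1)$ and $\pm2t^2\langle a_i,a_1\rangle+O(1)$. Almost surely all the leading coefficients are non-zero, so the determinant is non-zero for large $t$.

Each GD step is thus a local diffeomorphism outside a closed null set, and preimages of null sets are null.

Now take a solution with $\lambda_{\max}>2/\eta$, and let $\mathcal J=I-\eta\nabla^2\mathcal L$ at that point. Let $U\neq\{0\}$ be spanned by the eigenvectors of $\mathcal J$ with eigenvalue below $-1$. These eigenvalues have modulus at least $1+5\epsilon$ for some $\epsilon>0$, and all others lie in $[-1,1]$. Choose a closed ball around the solution on which the GD map minus $\mathcal J$ is $\epsilon$-Lipschitz.

Suppose two points of the ball differ by $v\ne0$ with $\|v_{U^\perp}\|\le\|v_U\|$. After one step, their difference $v'$ satisfies
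$$\|v'_U\|\ge(1+3\epsilon)\|v_U\|,\qquad\|v'_{U^\perp}\|\le(1+2\epsilon)\|v_U\|.$$
The condition persists and the difference grows geometrically, so the two orbits cannot both remain in the ball. The closed set of points whose orbits remain in the ball therefore meets each translate of $U$ at most once. By Fubini's theorem, it is null.

The interiors of countably many such balls cover all solutions with $\lambda_{\max}>2/\eta$. An orbit converging to one of these solutions enters one of the corresponding null sets at some time after the warmup. Its initialization thus lies in a countable union of null sets.

**GD converges locally for $\eta<\eta_{\max}$.** Start from a flattest solution, and add the same small positive number to every $u_{+,i}^D$ and $u_{-,i}^D$. This gives a solution with no zero coordinate and with $\lambda_{\max}<2/\eta$. Since $A$ has rank $N$, the Jacobian of the residual has full row rank there.

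On a small ball around this solution we therefore have $\|\nabla^2\mathcal L\|\le L$ for some $L<2/\eta$, and $c_1\mathcal L\le\|\nabla\mathcal L\|^2\le c_2\mathcal L$ for some $c_1,c_2>0$. While the iterates stay in the ball, the descent lemma makes the loss decay geometrically, and the path length is $O(\sqrt{\mathcal L(\theta_0)})$. So all initializations close enough to the center stay in the ball and converge to a solution. □
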